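# ON THE CRITICAL DIMENSION IN ADDITIVE REGRESSION WITH A SMOOTH DESIGN DENSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee (2004) proved that, for twice differentiable components and a Lipschitz design density, local linear marginal integration estimates an additive component at the rate $n^{-2/5}$ if the number $d$ of covariates is at most four. We find how many covariates the best estimator can tolerate. Let $d\asymp n^\kappa$ with $0<\kappa<1$, and let the components be Hölder of order $s>1/2$. Let the unknown design density be bounded away from zero and Hölder of order $\beta>0$ in each coordinate. All constants are independent of $d$, and no sparsity is assumed. We determine the exponent of the pointwise minimax risk for every $\kappa\ne2\beta/(2\beta+1)$, and the critical $\kappa$ at which the univariate rate is lost. Below the critical value we construct an estimator that is asymptotically equivalent to an oracle local polynomial smoother. The exponent is discontinuous in $\kappa$ whenever $\beta>2s^2/(4s+1)$. For $s=2$ and $\beta=1$ the critical dimension is $n^{2/3}$, and there the exponent jumps from $2/5$ to $1/3$.

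*AMS 2020 subject classifications.* Primary 62G08; Secondary 62C20, 62G20.

*Keywords.* Additive model, marginal integration, growing dimension, minimax rate, oracle property, phase transition.

## 1. INTRODUCTION

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be independent observations from the model

$$Y=m_0+m_1(X_1)+\cdots+m_d(X_d)+\varepsilon,\qquad E(\varepsilon\mid\boldsymbol X)=0, \tag{1.1}$$

where $\boldsymbol X$ has an unknown density $f$ on $[0,1]^d$. We ask for which $d$ the component $m_1$ can be estimated as accurately as in a univariate regression.

For local linear marginal integration, Linton and Nielsen (1995) obtained the univariate rate when $d=2$, and Lee (2004) obtained it when $d\le4$. Hengartner and Sperlich (2005) treated larger $d$ with a modified estimator and a smoother density. Splines and smooth backfitting cover every fixed $d$ (Stone, 1985; Mammen *et al.*, 1999; Horowitz *et al.*, 2006). For growing $d$, Gregory *et al.* (2021) proved oracle properties under sparsity, and Ferrere *et al.* (2026) found minimax rates for the whole regression function under dimension-free bounds on $f$.

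The closest earlier work is Wahl (2014), who gave sufficient conditions for oracle estimation of one component, in $L_2$ risk and without sparsity. He fits least squares in a space of dimension below $n$, so that each component receives at most $k=n/d$ basis functions. His remainder involves the approximation errors of the nuisance components and of the design. For smoothness orders $s$ and $\beta$ these give the term $\sqrt d\,k^{-s}\min(1,\sqrt d\,k^{-\beta})$. When $s=2$, it is below $n^{-2/5}$ for $d<n^{13/20}$ if $\beta=1$, and for $d<n^{18/25}$ if $\beta=2$.

We show that the true limits in these two cases are $n^{2/3}$ and $n^{4/5}$. More generally, for $d\asymp n^\kappa$, $s>1/2$ and $\beta>0$, we find the minimax exponent at every $\kappa\in(0,1)$ except $2\beta/(2\beta+1)$. The case $s=2$, $\beta=1$ is a version of Lee's conditions in which the bounds hold in each coordinate, uniformly in $d$. The minimax risk is then of order

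$$\begin{cases}n^{-2/5},&0<\kappa<2/3,\\ n^{-(2-5\kappa/2)+o(1)},&2/3<\kappa<4/5,\\ n^{o(1)},&4/5\le\kappa<1.\end{cases}\tag{1.2}$$

Thus multiplying $d$ by an arbitrarily small power of $n$ can multiply the risk by $n^{1/15}$.

Lee's proof expands the inverse of a local design matrix in a Neumann series. The condition $d\le4$ makes that matrix close to its expectation. We also use a Neumann series, but at resolutions where the empirical design matrix is singular. We split its terms by scale and estimate those that matter without bias. The lower bound mirrors this expansion: a term that matters but cannot be estimated yields two indistinguishable families of models.

Several ingredients have precedents. Higher-order bias corrections with scale-dependent truncation go back to Robins *et al.* (2008). Related devices appear in Kong and Valiant (2018) and Newey and Robins (2018). Our final smoothing step follows Linton (1997). Verzelen and Gassiat (2018) and Bradic *et al.* (2022) proved impossibility results for dense linear models with unknown covariance. Hou and Li (2026) studied the effect of design regularity on rates for conditional treatment effects.

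## 2. THE MINIMAX EXPONENT AND THE CRITICAL DIMENSION

For a function $u$ on $[0,1]$ and $t>0$, put $p=\lceil t\rceil-1$ and

$$\|u\|_{(t)}=\max_{0\le i\le p}\|u^{(i)}\|_\infty+\sup_{y\ne z}\frac{|u^{(p)}(y)-u^{(p)}(z)|}{|y-z|^{t-p}}.$$

Fix $s>1/2$, $\beta>0$, $L>1$ and $0<\kappa<1$. Our assumptions are as follows.

(A1) $d\asymp n^\kappa$.

(A2) $f\ge1/L$, and every univariate function $u$ obtained from $f$ by fixing all but one coordinate satisfies $\|u\|_{(\beta)}\le L$.

(A3) $E\,m_j(X_j)=0$ and $\|m_j\|_{(s)}\le L$ for $1\le j\le d$. The constant $m_0$ is arbitrary.

(A4) $E(\varepsilon^2\mid\boldsymbol X)\le L$.

In Section 3 we weaken (A2) so that the joint density need not be bounded uniformly in $d$. For $x\in[0,1]$, define

$$\mathcal R_n(x)=\inf_{\widehat m_1}\ \sup\ \big[E\{\widehat m_1(x)-m_1(x)\}^2\big]^{1/2},$$

where the supremum is over all models satisfying (A2)–(A4). Write

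$$\alpha=\frac{s}{2s+1},\qquad b=s(1-\kappa)-\frac\kappa2,\qquad c=\beta(1-\kappa)-\frac\kappa2,\qquad b_-=\min(b,0).$$

Then $n^{-b}\asymp\sqrt d\,(d/n)^s$ and $n^{-c}\asymp\sqrt d\,(d/n)^\beta$. Also, $c>0$ if and only if $\kappa<\kappa_\beta:=2\beta/(2\beta+1)$.

A *chain* is a vector $\gamma=(\gamma_0,\ldots,\gamma_q)$ of nonnegative numbers, with $q\ge0$. Let $|\gamma|=\gamma_0+\cdots+\gamma_q$ and

$$\lambda_1=\max(\beta\gamma_0,\ c+\beta\gamma_1),\qquad \lambda_a=\max(0,\ c+\beta\gamma_{a-1},\ c+\beta\gamma_a)\quad(2\le a\le q),$$

$$\Psi(\gamma)=\max_{1\le a\le q}(b+s\gamma_a+\lambda_1+\cdots+\lambda_a),$$

with $\Psi(\gamma)=-\infty$ if $q=0$. Define

$$r(\kappa)=\inf_\gamma\ \max\Big\{s\gamma_0,\ \ \Psi(\gamma),\ \ b_-+\frac{1-|\gamma|}2\Big\}. \tag{2.1}$$

We call the maximum in (2.1) the *value* of the chain.

A chain describes a way of hiding a bump of width $n^{-\gamma_0}$ in $m_1$. The bump is correlated with an additive index of frequency $n^{1+\gamma_1}/d$, which is correlated with an index of frequency $n^{1+\gamma_2}/d$, and so on. Smoothness of $f$ limits the $a$th correlation to $n^{-\lambda_a}$. The three terms in (2.1) are the limits on the height of the bump that come from the smoothness of $m_1$, the smoothness of the other components, and the risk of detection.

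**THEOREM 2.1.** *Assume (A1). For every $x\in[0,1]$ we have $\mathcal R_n(x)\ge n^{-r(\kappa)+o(1)}$. If $\kappa\ne\kappa_\beta$, then*

$$\mathcal R_n(x)=n^{-r(\kappa)+o(1)}.$$

The lower bound uses only standard normal errors and densities that tend uniformly to 1. To state its consequences, let $\beta'=\min(s,\beta)$ and

$$\kappa^*=\max\Big\{\frac{2\beta'}{2\beta'+1},\ \Big(\frac{2s}{2s+1}\Big)^2\Big\}.$$

**THEOREM 2.2.** *Assume (A1), and let $x\in[0,1]$.*

*(i) If $b>0$ and $c>0$, then $r(\kappa)=\alpha$. If $c<0$, then $r(\kappa)=\min\{\alpha,\max(b,0)\}$.*

*(ii) If $\kappa<\kappa^*$, then $\mathcal R_n(x)\asymp n^{-\alpha}$. If $\kappa>\kappa^*$, then $\mathcal R_n(x)\ge n^{-\alpha+\eta}$ for some $\eta>0$ and all large $n$.*

*(iii) If $\beta>2s^2/(4s+1)$, then $\liminf_{\kappa\uparrow\kappa_\beta}r(\kappa)>\lim_{\kappa\downarrow\kappa_\beta}r(\kappa)$.*

When $\beta\le s$, part (i) covers every $\kappa\ne\kappa_\beta$, and (1.2) is a special case. When $\beta>s$, the range $2s/(2s+1)\le\kappa<\kappa_\beta$ is described by (2.1). We do not determine the risk at $\kappa=\kappa_\beta$ unless $\kappa_\beta<\kappa^*$, nor the factors $n^{o(1)}$ when $\kappa\ge\kappa^*$.

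## 3. ESTIMATION UNDER MORE GENERAL DESIGNS

Let $\mathcal H$ be the Hilbert space of additive functions $v(\boldsymbol y)=\sum_jv_j(y_j)$ with $\int v_j=0$ and norm $\|v\|^2=\sum_j\int v_j^2$. Any additive function, such as the regression function $m$, is identified with an element of $\mathcal H$ by subtracting constants. Write

$$v_{-j}=v-v_j,\qquad \bar v=v(\boldsymbol X)-Ev(\boldsymbol X),\qquad \|v\|_*=\|v\|+\max_j\|v_j\|_\infty.$$

Define $\Sigma$ on $\mathcal H$ by $\langle u,\Sigma v\rangle=E\bar u\bar v$. The components of $\Sigma v$ are the marginal integrals of $f\cdot\{v-Ev(\boldsymbol X)\}$. In terms of the marginal densities $f_j$ and $f_{jj'}$, we have $\Sigma=D+\Gamma$ with

$$(Dv)_j=f_j\Big(v_j-\int v_jf_j\Big),\qquad(\Gamma v)_j(y)=\sum_{j'\ne j}\int\{f_{jj'}(y,z)-f_j(y)f_{j'}(z)\}v_{j'}(z)\,dz.$$

We replace (A2) by the following condition, where $B$ is a constant.

(A2′) For all $j\ne j'$, $y\in[0,1]$ and $u,v\in\mathcal H$:

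- (a) $f_j\ge1/B$, $\|f_j\|_{(\beta)}\le B$, $f_{jj'}$ is continuous, and $\|f_{jj'}(y,\cdot)\|_{(\beta)}\le B$;
- (b) $\|v\|^2/B\le E\bar v^2\le B\|v\|^2$;
- (c) $\|(\Gamma v)_j\|_{(\beta)}\le B\|v\|$;
- (d) $E(\bar v_{-j}^2\mid X_j)\le B\|v\|^2$ and $E\bar u^2\bar v^2\le B\|u\|_*^2\|v\|^2$.

**LEMMA 3.1.** *Condition (A2) implies (A2′), with $B$ depending only on $L$. The same holds if the covariates form any number of independent groups whose densities each satisfy (A2).*

We now construct the estimator. It uses $s,\beta,\kappa$ and $B$, and we make no claim about adaptation or computational cost. Below, $C$ denotes constants that do not depend on $n$, $x$ or the model. The symbol $\lesssim$ means inequality up to a factor $C(\log n)^C$.

*Approximation spaces.* Let $\Pi_k$ be the orthogonal projection in $L_2[0,1]$ onto piecewise polynomials of degree $\lceil\max(s,\beta)\rceil$ on $k$ equal cells. Let $P_k$ apply $\Pi_k$ to each component, and put $\mathcal H_k=P_k\mathcal H$. The operators $\Pi_k$ are uniformly bounded in the supremum norm, and

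$$\|u-\Pi_ku\|_\infty\le Ck^{-t}\|u\|_{(t)}\quad(t=s,\beta),\qquad\sum_j\|v_j\|_\infty\le C\sqrt{dk}\,\|v\|\quad(v\in\mathcal H_k). \tag{3.1}$$

Take an integer $k_0\asymp n^{1-\kappa}/\log^3n$. Put $Q_0=P_{k_0}$ and $Q_l=P_{2^lk_0}-P_{2^{l-1}k_0}$ for $l\ge1$.

*Pilot estimators.* Set aside a fixed number of batches, each consisting of $N=\lfloor n/\log n\rfloor$ pairs of observations. For the $i$th pair of a batch, write $[v]_i=\{v(\boldsymbol X_i)-v(\boldsymbol X_i')\}/\sqrt2$, and define $[Y]_i$ likewise. Then $E[u]_i[v]_i=\langle u,\Sigma v\rangle$.

Using batch 0, let $\widetilde m$ minimize $\sum_i[Y-v]_i^2$ over $v\in\mathcal H_{k_0}$. Put

$$g=m-\widetilde m,\qquad \zeta=(\Gamma g)_1.$$

Smoothing $Y-\widetilde m_{-1}(\boldsymbol X)$ against $X_1$ incurs the bias $E(\bar g_{-1}\mid X_1=x)=\zeta(x)/f_1(x)$. Our task is to estimate $\zeta$.

Suppose that $c>0$, and put

$$k_*=\lceil n^{1/(2\beta+1)}\rceil,\qquad\delta=n^{-\beta/(2\beta+1)},\qquad\tau=n^{\kappa/2}\delta=n^{-c/(2\beta+1)}.$$

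From batch 0, compute the operator $\widehat\Sigma_k$ on $\mathcal H_k$ with quadratic form $N^{-1}\sum_i[v]_i^2$, and the usual unbiased projection estimators $\widehat f_j$ of $\Pi_{k_*}f_j$. Choose a density $\widetilde f$ satisfying (A2′), with covariance operator $A=\widetilde D+\widetilde\Gamma$, such that

$$\|P_{k_*}AP_{k_*}-\widehat\Sigma_{k_*}\|\le\tau\log^2n,\qquad\max_j\|\Pi_{k_*}\widetilde f_j-\widehat f_j\|_\infty\le\delta\log^2n. \tag{3.2}$$

These conditions involve a finite-dimensional summary of $\widetilde f$. For a measurable choice, fix a sequence of densities satisfying (A2′) whose summaries are dense among those of all such densities. Take its first member that satisfies (3.2), or its first member if none does. Define

$$\Delta=A-\Sigma,\qquad S_l=Q_lA^{-1}\Sigma,\qquad M_l=Q_l-S_l=Q_lA^{-1}\Delta.$$

*The correction.* Fix $x\in[0,1]$. Let $K_l$ be the kernel at $x$ of $\Pi_{2^l}-\Pi_{2^{l-1}}$, where $\Pi_{1/2}=0$. Regard it as a function of the first coordinate, and put $T_lv=\int K_l\,(\Gamma v)_1$. Any new batch gives unbiased estimators of $T_l$, $S_l$ and $M_l$, defined by

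$$\widehat T_lv=\frac1N\sum_i[K_l]_i[v_{-1}]_i,\qquad\langle u,\widehat S_lv\rangle=\frac1N\sum_i[A^{-1}Q_lu]_i[v]_i,\qquad\widehat M_l=Q_l-\widehat S_l.$$

Replacing $[v]_i$ by $[Y-\widetilde m]_i$ in the second formula gives an unbiased estimator $\widehat S_l(Y-\widetilde m)$ of $S_lg$.

Choose tuning constants $t,\theta>0$ and an integer $J\ge1$ such that $\tau^Jn^{-b}\le n^{-t}$. Let

$$\mathcal C=\{\gamma:\gamma_0\le\theta,\ \Psi(\gamma)\le t\},\qquad\bar\gamma=\sup_{\gamma\in\mathcal C}|\gamma|.$$

A *path* is a vector $\boldsymbol l=(l_0,\ldots,l_p)$ of nonnegative integers. Its chain is obtained by deleting the zeros among $l_1,\ldots,l_p$ and dividing all remaining entries by $\log_2n$. Let $\mathcal T$ be the set of paths with $p\le J$ whose chains belong to $\mathcal C$. This set contains the initial segments of its members, and it has $\lesssim1$ elements. Define

$$\widehat\zeta(x)=\sum_{\boldsymbol l\in\mathcal T,\ p\ge1}\widehat T_{l_0}\widehat M_{l_1}\cdots\widehat M_{l_{p-1}}\widehat S_{l_p}(Y-\widetilde m), \tag{3.3}$$

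where the factor indexed by $l_a$ uses batch $a+1$. Let $V$ be the largest power of two not exceeding $n^\theta$.

**THEOREM 3.1.** *Assume $d=O(n^\kappa)$, (A2′), (A3), (A4) and $c>0$. There is an event $\Omega$ of probability $1-O(n^{-2})$, determined by the covariates of batch 0, such that for all $x\in[0,1]$,*

$$E\big[\{\widehat\zeta(x)-\Pi_V\zeta(x)\}^21_\Omega\big]\lesssim n^{-2t}+\tau^2n^{-2s(1-\kappa)}+n^{\bar\gamma-1-2b_-}.$$

The batches leave $n_1=n-o(n)$ observations. On these, let $w_i(x)$ be the weights of the local polynomial smoother in $X_{i1}$, of degree $\lceil s\rceil-1$ and bandwidth $h\asymp n^{-1/(2s+1)}$. Its kernel is bounded, nonnegative, supported on $[-1,1]$ and bounded away from zero near the origin. With $w_i^\circ=w_i(x)-1/n_1$, define

$$\widehat m_1(x)=\sum_iw_i^\circ\Big\{Y_i-\widetilde m_{-1}(\boldsymbol X_i)-\frac{\widehat\zeta(X_{i1})}{\widetilde f_1(X_{i1})}\Big\},\qquad\widehat m_1^{\,\rm or}(x)=\sum_iw_i^\circ\{m_1(X_{i1})+\varepsilon_i\}. \tag{3.4}$$

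The second estimator is the oracle that knows $m_2,\ldots,m_d$.

The inequality $\kappa<\kappa^*$ holds exactly when $b>\alpha$ or $\min(b,c)>0$. If $b>\alpha$, omit the correction term in (3.4). Otherwise, put $\mu=\min(b,c)$ and take

$$t=\alpha+\frac\mu2,\qquad\theta=\frac1{2s+1}-\frac\mu{2\beta'}. \tag{3.5}$$

**THEOREM 3.2.** *Assume $d=O(n^\kappa)$ with $\kappa<\kappa^*$, and (A2′), (A3), (A4). For each $x\in[0,1]$ there is an event $\Omega_x$ of probability $1-O(n^{-2})$ such that, uniformly in $x$ and the model,*

$$E\big[\{\widehat m_1(x)-\widehat m_1^{\,\rm or}(x)\}^21_{\Omega_x}\big]=o(n^{-2\alpha}).$$

*After truncation to $[-L,L]$, the estimator $\widehat m_1(x)$ has mean squared error $O(n^{-2\alpha})$.*

Hence any limit law for $n^\alpha\{\widehat m_1^{\,\rm or}(x)-m_1(x)\}$ also holds for $\widehat m_1(x)$, at boundary points as well as interior points.

**THEOREM 3.3.** *Assume $d=O(n^\kappa)$ with $\kappa\ne\kappa_\beta$, and (A2′), (A3), (A4). For every $t<r(\kappa)$ there is an estimator of $m_1(x)$ with mean squared error $\lesssim n^{-2t}$, uniformly in $x$ and the model.*

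It follows that Theorems 2.1 and 2.2 remain true when (A2) is replaced by (A2′), for any $B$ at least as large as the constant in Lemma 3.1.

## 4. PROOFS

Throughout, $n$ is large. We use two known inequalities. The first is the matrix Bernstein inequality (Tropp, 2012). If $W_1,\ldots,W_N$ are iid positive semidefinite $p\times p$ matrices with $\|W_i\|\le R$ and $\|EW_i\|\le B$, then

$$P\Big(\Big\|\frac1N\sum_iW_i-EW_1\Big\|\ge z\Big)\le2p\exp\Big\{-\frac{Nz^2}{2R(B+z/3)}\Big\}. \tag{4.1}$$

The second is the Gaussian isoperimetric inequality (Borell, 1975). Let $\Phi$ be the standard normal distribution function, and let $W$ be a $K$-Lipschitz function of a standard normal vector. If $P(W\le y)=\Phi(u)$, then $P(W\le y+z)\ge\Phi(u+z/K)$ for $z>0$.

### 4.1. Proof of Theorem 2.1

The upper bound follows from Lemma 3.1 and Theorem 3.3. We prove the lower bound.

Since $1+2b=(2s+1)(1-\kappa)$, the smallest value of a chain with $q=0$ is

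$$r_0=\min\{\alpha,\ s(1-\kappa)\}\ \ge\ r(\kappa). \tag{4.2}$$

Fix $t>r(\kappa)$ and a chain of value less than $t$, taking $q=0$ if $t>r_0$. By continuity we may assume that all its entries are positive. If $q\ge1$, then $b+s\gamma_a<t\le s(1-\kappa)$, so that $\gamma_a<\kappa/(2s)<\kappa$ for $1\le a\le q$. Choose $0<\eta<\kappa$ such that

$$\text{the value of }\gamma\text{ is less than }t-(q+s+1)\eta. \tag{4.3}$$

Put $\rho_a=n^{-\lambda_a-\eta}$ for $1\le a\le q$, and $\rho_0=\rho_{q+1}=0$. Also put $\gamma_{q+1}=\eta$; this extra entry is not counted in $|\gamma|$.

*Step 1. The models.* Take disjoint sets $I_1,\ldots,I_{q+1}\subset\{2,\ldots,d\}$ of size $d'=\lfloor(d-1)/(q+1)\rfloor$, and put $k_a=\lceil n^{1+\gamma_a}/d\rceil$. Let $\psi$ be smooth and supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. For an array $\omega$ of real numbers, define

$$Z_a(\boldsymbol y)=\frac1{\sqrt{d'}}\sum_{j\in I_a}\sum_{\nu=0}^{k_a-1}\omega_{j\nu}\,\psi(k_ay_j-\nu),\qquad1\le a\le q+1.$$

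Let $\psi_0$ be smooth and supported in $(-1/8,1/8)$, with $0\le\psi_0\le\psi_0(0)=1$. Put

$$\xi_0=Z_0=\psi_0\{n^{\gamma_0}(y_1-x)\},\qquad\xi_a=Z_a-\rho_a\xi_{a-1}\quad(1\le a\le q).$$

Consider the following function of $(Z_0,\ldots,Z_q)$:

$$F^*=\exp\Big\{\frac12\sum_{a=1}^q(Z_a^2-\xi_a^2)\Big\}=\exp\Big\{\sum_{a=1}^q\rho_a\xi_{a-1}\big(Z_a-\tfrac12\rho_a\xi_{a-1}\big)\Big\}.$$

Its exponent is a quadratic form in which every monomial containing $Z_a$ has a coefficient of order $O(\rho_a+\rho_{a+1})$.

Let $\Lambda=\log^2n$, and let $\chi$ be smooth and compactly supported, with $\chi(z)=z$ on $[-1,1]$. Obtain $F$ from $F^*$ by substituting $\Lambda\chi(Z_a/\Lambda)$ for $Z_a$, $1\le a\le q$. Then $|F-1|\lesssim n^{-\eta}$ everywhere. Each derivative of $F$ in $Z_a$ of fixed positive order is $\lesssim\rho_a+\rho_{a+1}$.

For a sign $\sigma=\pm1$, define

$$f_\omega=\frac F{\mathcal N(\omega)},\qquad\mathcal N(\omega)=\int F\,d\boldsymbol y,\qquad m_{\sigma,\omega}=\frac{\sigma n^{-t}}{\rho_1\cdots\rho_q}\,\xi_q+n^{-b-(s+1)\eta}Z_{q+1}.$$

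The function $m_{\sigma,\omega}$ uses the untruncated $Z_a$, so it is additive. The errors are standard normal and independent of the covariates. Note that $f_\omega\le2$ for every $\omega$.

Call $\omega$ *good* if $\max|\omega_{j\nu}|\le\log n$. We check that good arrays give admissible models. Let $j\in I_a$ with $a\le q$. As a function of $y_j$, $F$ differs from a constant $1+o(1)$ by a function whose $i$th derivative is $\lesssim(\rho_a+\rho_{a+1})d^{-1/2}k_a^i$ for $0\le i\le\lceil\beta\rceil$. By interpolation, this difference has $\beta$-Hölder norm

$$\lesssim(\rho_a+\rho_{a+1})\,n^{c+\beta\gamma_a}\le2n^{-\eta}.$$

In the coordinate $y_1$, the corresponding bound is $\rho_1n^{\beta\gamma_0}\le n^{-\eta}$. Thus (A2) holds.

The coefficient of $Z_a$ in $m_{\sigma,\omega}$ has modulus $n^{-t}/(\rho_1\cdots\rho_a)$ for $0\le a\le q$. The components in $I_a$, $1\le a\le q$, therefore have $s$-Hölder norm $\lesssim n^{-t+b+s\gamma_a+\lambda_1+\cdots+\lambda_a+a\eta}$. For the first component the bound is $n^{-t+s\gamma_0}$, and for those in $I_{q+1}$ it is $n^{-\eta}$. By (4.3), condition (A3) holds after centering. Finally,

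$$m_1(x)=\sigma(-1)^qn^{-t}(1-E\xi_0),\qquad0\le E\xi_0\le\tfrac12. \tag{4.4}$$

*Step 2. The prior.* Let $\sigma$ be uniform and independent of $\omega$. Give $\omega$ the density proportional to $\mathcal N(\omega)^n\exp(-\sum\omega_{j\nu}^2/2)$.

Fix $j\in I_a$ and $\nu$, and let $\omega^0$ be $\omega$ with $\omega_{j\nu}$ replaced by zero. This changes $F$ only on the slab where $y_j$ lies in cell $\nu$. On that slab, the functions $Z_0,\ldots,Z_q$ built from $\omega^0$ do not depend on $y_j$. Since $\int\psi=0$, Taylor's formula gives

$$|\mathcal N(\omega)-\mathcal N(\omega^0)|\le\frac{C\omega_{j\nu}^2}{dk_a}\le Cn^{-1-\gamma_a}\omega_{j\nu}^2.$$

Hence $\{\mathcal N(\omega)/\mathcal N(\omega^0)\}^n$ lies between $\exp(-\omega_{j\nu}^2/4)$ and $\exp(\omega_{j\nu}^2/4)$. The conditional density of $\omega_{j\nu}$ given the other entries is thus at most $C\exp(-\omega_{j\nu}^2/4)$. By a union bound, $\omega$ is good with probability tending to one.

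For good $\omega$, Hoeffding's inequality under the uniform law and the bound $f_\omega\le2$ give $P(|Z_a(\boldsymbol X)|>\Lambda/2)\le4\exp(-\log^2n/C)$. Therefore, under the joint law of parameters and data,

$$P\Big\{\max_{a,\,i}|Z_a(\boldsymbol X_i)|\le\Lambda/2\Big\}\to1. \tag{4.5}$$

*Step 3. Gram matrices.* Let $\boldsymbol Z_a$ and $\boldsymbol\xi_a$ be the vectors of values of $Z_a$ and $\xi_a$ at $\boldsymbol X_1,\ldots,\boldsymbol X_n$. For fixed covariates, let $G_a$ be the covariance matrix that $\boldsymbol Z_a$ would have if $\omega$ were standard normal. We claim that, with probability tending to one,

$$\|G_a-I\|\le n^{-\gamma_a/2}\log n\quad(1\le a\le q+1),\qquad|\boldsymbol\xi_0|^2\le n^{1-\gamma_0}\log n. \tag{4.6}$$

The second bound is Markov's inequality. For the first, generate the covariates by rejection sampling from uniform points. Since $f_\omega\le2$, the first $3n$ points suffice with probability tending to one. So it is enough to bound the corresponding matrix for $3n$ uniform points, of which $G_a$ is a principal submatrix.

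That matrix is the average of $d'$ iid matrices $W_j$ with mean $I$. Each $W_j$ is a sum over cells of rank-one matrices with disjoint supports. Thus $\|W_j\|$ is at most $\|\psi\|_\infty^2$ times the largest cell count. The mean count $3n/k_a\asymp n^{\kappa-\gamma_a}$ is a positive power of $n$. Hence all counts are at most $6n/k_a$, except with probability smaller than every power of $1/n$. Replace $W_j$ by zero when one of its counts is larger, which changes its mean negligibly. Inequality (4.1), with $d'$ summands and $R=Cn/k_a$, now gives (4.6).

*Step 4. The posterior.* Condition on covariates for which (4.6) holds and the event in (4.5) has conditional probability $1-o(1)$. Such covariates have probability tending to one.

The factor $\mathcal N(\omega)^n$ in the prior cancels against the likelihood. The conditional law $\pi$ of $(\boldsymbol Z_1,\ldots,\boldsymbol Z_q)$ is therefore $\bigotimes_aN(0,G_a)$ reweighted by the product of $F$ over the $n$ observations. The vector $\boldsymbol Z_{q+1}$ is independent of these, with law $N(0,G_{q+1})$.

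Suppose that $q\ge1$. Define $\pi^*$ in the same way as $\pi$, with $F^*$ in place of $F$, and put $H_a=G_a^{-1}-I$. Under $\pi^*$, the vector $(\boldsymbol\xi_1,\ldots,\boldsymbol\xi_q)$ has density proportional to

$$\exp\Big\{-\frac12\sum_{a=1}^q|\boldsymbol\xi_a|^2-\frac12\sum_{a=1}^q(\boldsymbol\xi_a+\rho_a\boldsymbol\xi_{a-1})^TH_a(\boldsymbol\xi_a+\rho_a\boldsymbol\xi_{a-1})\Big\}.$$

This is a normal law with precision matrix $I+H$. Here $H$ is block tridiagonal, all its blocks have norm $o(1)$, and its $(a,a-1)$ block is $\rho_aH_a$. The mean is $-(I+H)^{-1}(\rho_1H_1\boldsymbol\xi_0,0,\ldots,0)$.

Expand $(I+H)^{-1}$ in a Neumann series. The $(q,1)$ block of $H^i$ is a sum over at most $3^i$ walks from 1 to $q$. Each walk crosses every edge $\{a-1,a\}$, and its other $i-q+1$ steps each contribute a factor $o(1)$. Summing over $i$ and using (4.6), we get

$$|E_{\pi^*}\boldsymbol\xi_q|\le C|\boldsymbol\xi_0|\prod_{a=1}^q\rho_a\|H_a\|\lesssim\rho_1\cdots\rho_q\,n^{(1-|\gamma|)/2}. \tag{4.7}$$

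For $q=0$ this bound is immediate from (4.6).

Next we show that $\pi$ and $\pi^*$ are close. Let $W=\max_{1\le a\le q}\|\boldsymbol Z_a\|_\infty$. The two laws agree conditionally on $\{W\le\Lambda\}$, and $\pi(W\le\Lambda/2)\to1$. Under $\pi^*$ every coordinate has variance at most 4, so $W$ is a 2-Lipschitz function of a standard normal vector. Writing $\pi^*(W\le\Lambda/2)=\Phi(u)$, we obtain

$$\frac12\le\frac{\pi^*(W\le\Lambda/2)}{\pi^*(W\le\Lambda)}\le\frac{\Phi(u)}{\Phi(u+\Lambda/4)}.$$

The last ratio increases in $u$ because $\Phi$ is log-concave, and at $u=-1$ it tends to $\Phi(-1)<1/2$. Hence $u>-1$, and $\pi^*(W\le\Lambda)\ge\Phi(\Lambda/4-1)\to1$. The total variation distance between $\pi$ and $\pi^*$ therefore tends to zero.

*Step 5. Conclusion.* Given the covariates and $\sigma$, the law of $(Y_1,\ldots,Y_n)$ is within $o(1)$ in total variation of a normal law $N(\sigma\boldsymbol a,\Xi)$, where $\boldsymbol a$ and $\Xi$ do not depend on $\sigma$. By (4.6) and (4.7),

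$$|\boldsymbol a|\lesssim n^{-t+(1-|\gamma|)/2},\qquad\Xi\succeq I+n^{-2b-2(s+1)\eta}G_{q+1}\succeq\tfrac12n^{-2b_--2(s+1)\eta}I.$$

By (4.3), $\boldsymbol a^T\Xi^{-1}\boldsymbol a\to0$. The law of the covariates does not depend on $\sigma$. So every guess of $\sigma$ is wrong with probability at least $1/2-o(1)$.

By (4.4), an estimate of $m_1(x)$ with error less than $n^{-t}/2$ reveals $\sigma$. Discarding the arrays that are not good, we conclude that $\mathcal R_n(x)\ge n^{-t}/4$. Since $t>r(\kappa)$ was arbitrary, the proof is complete. ∎

### 4.2. Proof of Theorem 2.2

Parts (i) and (iii) use only the definition (2.1) and the identity in (4.2).

(i) Let $c<0$. Every chain with $q\ge1$ has value at least $\max(b,0)$. The chain $(0,1/q,\ldots,1/q)$ has all $\lambda_a=0$ for large $q$, and its value tends to $\max(b,0)$. Since $\max(b,0)\le s(1-\kappa)$, the formula follows from (4.2).

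Now let $b,c>0$. Then $\lambda_a\ge\beta\gamma_{a-1}$ for every $a$, and $1-\kappa>1/(2s+1)$. Also $b=\min(b,c)+(s-\beta')(1-\kappa)$. Consequently,

$$\Psi(\gamma)\ge b+\beta'|\gamma|\quad(q\ge1),\qquad b+\frac{\beta'}{2s+1}\ge\alpha+\min(b,c). \tag{4.8}$$

If $|\gamma|\le1/(2s+1)$, the last term in (2.1) is at least $\alpha$. Otherwise $\Psi(\gamma)>\alpha$ when $q\ge1$. Since $r_0=\alpha$, we get $r(\kappa)=\alpha$.

(ii) For $\kappa<\kappa^*$, combine Lemma 3.1 and Theorem 3.2 with the classical univariate lower bound of order $n^{-\alpha}$ (Tsybakov, 2009, Chapter 2). For $\kappa>\kappa^*$, Theorem 2.1 reduces the claim to $r(\kappa)<\alpha$. If $\beta\le s$, then $c<0$ and $b<\alpha$, so (i) applies. If $\beta>s$, then $s(1-\kappa)<\alpha$, so (4.2) applies.

(iii) If $\beta\le s$, part (i) gives the one-sided limits $\alpha$ and $\min\{\alpha,(s-\beta)/(2\beta+1)\}$. They differ exactly when $\beta>2s^2/(4s+1)$.

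If $\beta>s$, the limit from the right is zero. Just to the left of $\kappa_\beta$ we have $b<0<c$ and $r_0>s/(2\beta+1)$. A chain with $q\ge1$ and value $t$ satisfies

$$t\ge b+\beta(|\gamma|-\gamma_0)\ge b+\beta(1+2b-2t-t/s).$$

Since $b+\beta(1+2b)=c+s(1+2c)>s$, this gives $t>s/(1+2\beta+\beta/s)$. Hence $r(\kappa)$ stays bounded away from zero as $\kappa\uparrow\kappa_\beta$. ∎

### 4.3. Proof of Lemma 3.1

If $(u_i,v_i)$ are independent pairs of centered random variables, expanding the product gives

$$E\Big(\sum u_i\Big)^2\Big(\sum v_i\Big)^2\le\sum Eu_i^2v_i^2+3\Big(\sum Eu_i^2\Big)\Big(\sum Ev_i^2\Big). \tag{4.9}$$

Assume (A2). Part (a) follows by integrating $f$, and (b) follows from $1/L\le f\le L$. For (c), use $|Ev(\boldsymbol X)|\le L\|v\|$ and

$$(\Gamma v)_j(y_j)=\int f(\boldsymbol y)\{v_{-j}(\boldsymbol y)-Ev_{-j}(\boldsymbol X)\}\,d\boldsymbol y_{-j},$$

where the expression in braces does not depend on $y_j$. The first part of (d) holds because conditional densities are at most $L^2$. Under the uniform law, (4.9) gives $\int u^2v^2\le3\|u\|_*^2\|v\|^2$. This yields the second part.

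For independent groups, (a) is immediate and (c) involves only the group containing $j$. Additivity of variances gives (b) and the first part of (d). The second part of (d) follows from (4.9) applied to the group sums. ∎

### 4.4. Proof of Theorem 3.1

*Step 1. The pilot estimators.* Let $\Omega$ be the event that $\widehat\Sigma_{k_0}\succeq I/(2B)$ and that the true $f$ satisfies (3.2) with half the stated bounds. By (3.1), inequality (4.1) applies to $\widehat\Sigma_k$ with $R=Cdk$. Together with the scalar Bernstein inequality for the coefficients of the $\widehat f_j$, it gives $P(\Omega^c)=O(n^{-2})$. We work on $\Omega$, where $\widetilde f$ satisfies (3.2).

Let $E_0$ denote expectation given the covariates of batch 0, and put $e=E_0g$ and $m^\perp=(I-P_{k_0})m$. Then $m^\perp-e$ is the least squares fit to $m^\perp$. Its squared norm is at most $2BN^{-1}\sum_i[m^\perp]_i^2$. Also, $Q_le=Q_lm$ for $l\ge1$. Hence (3.1) gives

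$$E\|e\|^21_\Omega\lesssim n^{-2b},\qquad\|Q_le\|\lesssim n^{-b}2^{-ls}\quad(l\ge1). \tag{4.10}$$

The difference $g-e$ lies in $\mathcal H_{k_0}$ and has conditional covariance at most $(C/N)I$. So for every bounded linear functional $U$ determined by the covariates of batch 0,

$$E_0(Ug)^2\le(Ue)^2+C\|U\|^2/N,\qquad E_0\|g\|^2\le\|e\|^2+C/\log^2n. \tag{4.11}$$

The bounds (4.10) and (4.11) use only the condition on $\widehat\Sigma_{k_0}$, and they do not require $c>0$.

*Step 2. Operator bounds.* Call a bounded operator $K$ *smoothing* if $\|K\|\le C$ and $\max_j\|(Kv)_j\|_{(\beta)}\le C\|v\|$. For such an operator, (3.1) gives $\|(I-P_k)K\|\le C\sqrt d\,k^{-\beta}$.

The operators $\Gamma$ and $\widetilde\Gamma$ are self-adjoint and smoothing. Moreover,

$$(\widetilde D^{-1}u)_j=u_j/\widetilde f_j-\int u_j/\widetilde f_j,\qquad A^{-1}=\widetilde D^{-1}-\widetilde D^{-1}\widetilde\Gamma A^{-1}.$$

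Thus $A^{-1}-\widetilde D^{-1}$ and $A^{-1}(\widetilde\Gamma-\Gamma)$ are smoothing. In particular, $\Sigma$, $A$, $A^{-1}$ and $Q_l$ are uniformly bounded for both $\|\cdot\|$ and $\|\cdot\|_*$.

By (3.1) and (3.2), $\max_j\|\widetilde f_j-f_j\|_\infty\lesssim\delta$, so $\|\widetilde D-D\|\lesssim\delta$. It follows that $\|\Delta-P_{k_*}\Delta P_{k_*}\|\lesssim\tau$. Also $\|P_{k_*}\Delta P_{k_*}\|\lesssim\tau$ by (3.2). Splitting $\Delta$ into $\widetilde D-D$ and $\widetilde\Gamma-\Gamma$, we obtain

$$\|M_l\|\lesssim\tau\quad(l\ge0),\qquad\|M_l\|+\|\Delta Q_l\|\lesssim n^{-c}2^{-l\beta}+\delta\quad(l\ge1). \tag{4.12}$$

We have $\int|K_l|\le C$ and $\int K_l^2\le C2^l$. The element $u\in\mathcal H$ representing $T_l$ has $u_1=0$ and, for $j>1$,

$$u_j(z)=\int K_l(y)\{f_{1j}(y,z)-f_1(y)f_j(z)\}\,dy.$$

By (A2′a), $\|u_j\|_{(\beta)}\le C$. Together with (A2′c) and (3.1), this gives

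$$\|T_l\|\le C2^{-l\beta},\qquad\|u\|_*\le C,\qquad\|T_lQ_{l'}\|\lesssim n^{-c}2^{-l'\beta}\quad(l'\ge1). \tag{4.13}$$

Finally,

$$\|A^{-1}v\|_\infty\le C\sqrt{dk}\,\|v\|\qquad(v\in\mathcal H_k,\ k\ge k_0). \tag{4.14}$$

To see this, put $K=A^{-1}-\widetilde D^{-1}$. The terms $\widetilde D^{-1}v$ and $P_kKv$ are bounded by (3.1). The remaining term $(I-P_k)Kv$ has supremum norm at most $Cdk^{-\beta}\|v\|\le C\sqrt d\,\|v\|$, because $c>0$.

*Step 3. Bias.* For a path $\boldsymbol l=(l_0,\ldots,l_p)$, put $U_{\boldsymbol l}=T_{l_0}M_{l_1}\cdots M_{l_p}$. We have

$$U_{\boldsymbol l}=\sum_{l\ge0}U_{\boldsymbol l}Q_l,\qquad U_{\boldsymbol l}Q_l=U_{\boldsymbol l}S_l+U_{(\boldsymbol l,l)}.$$

Start from $\Pi_V\zeta(x)=\sum_{2^{l_0}\le V}T_{l_0}g$. Apply these identities repeatedly, using the second whenever $(\boldsymbol l,l)\in\mathcal T$. Since the batches are independent, the terms $U_{\boldsymbol l}S_lg$ that arise are the conditional means of the terms in (3.3). Hence

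$$\Pi_V\zeta(x)-E\{\widehat\zeta(x)\mid\text{batch }0\}=Ug,\qquad U=\sum_{\boldsymbol l\in\mathcal T}\ \sum_{l:\,(\boldsymbol l,l)\notin\mathcal T}U_{\boldsymbol l}Q_l.$$

The $Q_l$ are mutually orthogonal projections, so $\|U\|\lesssim1$. We now bound $Ue$.

If $p=J$, the inner sum applied to $e$ equals $U_{\boldsymbol l}e$. By (4.12), its modulus is $\lesssim\tau^J\|e\|$.

Let $p<J$ and $(\boldsymbol l,l)\notin\mathcal T$. Then $l\ge1$, since appending a zero does not change the chain. The chain $(\gamma_0,\ldots,\gamma_q)$ of $(\boldsymbol l,l)$ lies outside $\mathcal C$, while $(\gamma_0,\ldots,\gamma_{q-1})$ lies in $\mathcal C$. Therefore

$$b+s\gamma_q+\lambda_1+\cdots+\lambda_q>t. \tag{4.15}$$

Using $M_{l'}=Q_{l'}M_{l'}$, cut the product $U_{\boldsymbol l}Q_l$ at each nonzero level. This gives $q$ factors. The first has the form $T_{l_0}M_0^iQ_{l'}$ and the others have the form $M_{l'}M_0^iQ_{l''}$, where $i\ge0$ and $l',l''\ge1$. Each factor can be bounded through either its left end or its right end, by (4.12) and (4.13). Taking the better bound shows that the $a$th factor has norm $\lesssim n^{-\lambda_a}+\delta$. By (4.10) and (4.15),

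$$|U_{\boldsymbol l}Q_le|\lesssim(n^{-\lambda_1-\cdots-\lambda_q}+\delta)\,n^{-b-s\gamma_q}\le n^{-t}+\tau n^{-s(1-\kappa)}.$$

By (4.10), the terms with $l>C\log n$ contribute $\lesssim n^{-t}$ in total if $C$ is large. The number of other terms is $\lesssim1$. The choice of $J$, (4.10) and (4.11) now give

$$E(Ug)^21_\Omega\lesssim n^{-2t}+\tau^2n^{-2s(1-\kappa)}+n^{-1}. \tag{4.16}$$

*Step 4. Variance.* Condition on batch 0. By (4.14), the sum of $[A^{-1}u]_i^2$ over an orthonormal basis of the range of $Q_l$ is at most $Cd2^lk_0\le C2^lN$. This and (A2′b,d) show that, for fixed $u$ and $v$,

$$E\|\widehat S_lv\|^2\le C2^l\|v\|^2,\qquad\operatorname{Var}\langle u,\widehat S_lv\rangle\le\frac CN\|u\|_*^2\|v\|^2,\qquad\operatorname{Var}(\widehat T_lv)\le\frac{C2^l}N\|v\|^2. \tag{4.17}$$

The first two bounds also hold for $\widehat M_l$. By (A4), they hold for $\widehat S_l(Y-\widetilde m)$ with $1+\|g\|^2$ in place of $\|v\|^2$.

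Fix a path in (3.3). Put $v^{(p)}=\widehat S_{l_p}(Y-\widetilde m)$ and $v^{(a)}=\widehat M_{l_a}v^{(a+1)}$ for $1\le a<p$. Then

$$\operatorname{Var}\langle u,v^{(a)}\rangle=\operatorname{Var}\langle M_{l_a}^*u,v^{(a+1)}\rangle+E\operatorname{Var}\{\langle u,v^{(a)}\rangle\mid v^{(a+1)}\}.$$

The adjoint $M_l^*=\Delta A^{-1}Q_l$ is bounded for $\|\cdot\|_*$. Downward induction with (4.17) therefore gives

$$E\|v^{(a)}\|^2\le C2^{l_a+\cdots+l_p}(1+\|g\|^2),\qquad\operatorname{Var}\langle u,v^{(a)}\rangle\le\frac CN2^{l_a+\cdots+l_p}\|u\|_*^2(1+\|g\|^2).$$

One more step, using (4.13) and the last bound in (4.17), yields

$$\operatorname{Var}(\widehat T_{l_0}v^{(1)})\le\frac CN2^{l_0+\cdots+l_p}(1+\|g\|^2)\lesssim n^{\bar\gamma-1}(1+\|g\|^2).$$

There are $\lesssim1$ paths, and $E(1+\|g\|^2)1_\Omega\lesssim n^{-2b_-}$ by (4.10) and (4.11). Combining this with (4.16) proves the theorem. ∎

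### 4.5. Proof of Theorem 3.2

Since $1/B\le f_1\le B$, Bernstein's inequality shows that, with probability $1-O(n^{-2})$, the normalized local design matrix at $x$ is bounded below and the window contains at most $Cnh$ points. On this event the usual local polynomial bounds hold (Tsybakov, 2009, Section 1.6):

$$\sum w_i=1,\qquad\sum|w_i|\le C,\qquad\sum w_i^2\le Cn^{-2\alpha},\qquad\Big|\sum w_im_1(X_{i1})-m_1(x)\Big|\le Cn^{-\alpha}.$$

Let $\Omega_x$ be its intersection with $\Omega$. When the correction is omitted, $\Omega$ consists only of the condition on $\widehat\Sigma_{k_0}$. On $\Omega_x$ the oracle has mean squared error $O(n^{-2\alpha})$.

Put $z=\zeta/f_1$. Put $\widehat z=\widehat\zeta/\widetilde f_1$, or $\widehat z=0$ if the correction is omitted. Since $\sum w_i^\circ=0$,

$$\widehat m_1(x)-\widehat m_1^{\,\rm or}(x)=\sum_iw_i^\circ\{\bar g_{-1}(\boldsymbol X_i)-z(X_{i1})\}+\sum_iw_i^\circ(z-\widehat z)(X_{i1}).$$

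Given the batches and the $X_{i1}$, the terms of the first sum are independent and centered. By (A2′d), its conditional variance is at most $Cn^{-2\alpha}\|g\|^2$. If $b>0$, then $E\|g\|^21_\Omega\to0$ by (4.10) and (4.11). Applying Minkowski's inequality to the second sum, we obtain, whenever $b>0$,

$$E\{\widehat m_1(x)-\widehat m_1^{\,\rm or}(x)\}^21_{\Omega_x}\le o(n^{-2\alpha})+C\sup_yE\{z(y)-\widehat z(y)\}^21_\Omega. \tag{4.18}$$

By (A2′c), (3.1), (4.10) and (4.11),

$$E\zeta(y)^21_\Omega\lesssim n^{-2b}+n^{-1},\qquad E\{\zeta(y)-\Pi_V\zeta(y)\}^21_\Omega\lesssim V^{-2\beta}n^{-2b}+n^{-1}. \tag{4.19}$$

If $b>\alpha$, the first of these bounds makes the right side of (4.18) equal to $o(n^{-2\alpha})$.

Otherwise we use (3.5). From (4.8) and $b\le\alpha$ we get $\theta>0$ and $b+\beta'\theta\ge t$. By (4.8) again, every chain in $\mathcal C$ has $|\gamma|\le\theta$. Thus $\bar\gamma=\theta<1/(2s+1)$. Also $t>\alpha$ and $s(1-\kappa)>\alpha$. Theorem 3.1 and (4.19) therefore show that $E\{\widehat\zeta(y)-\zeta(y)\}^21_\Omega$ is smaller than $n^{-2\alpha}$ by a power of $n$.

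Replacing $f_1$ by $\widetilde f_1$ adds a mean squared error $\lesssim\delta^2(n^{-2b}+n^{-1})\le\tau^2n^{-2s(1-\kappa)}+n^{-1}$, which is also negligible. So (4.18) proves the first assertion. After truncation, the complement of $\Omega_x$ contributes $O(n^{-2})$ to the risk, and the second assertion follows. ∎

### 4.6. Proof of Theorem 3.3

All estimators are truncated to $[-L,L]$, so events of probability $O(n^{-2})$ may be ignored. We may assume that $0<t<r(\kappa)$, since otherwise the zero estimator suffices. By Theorem 2.2(i), three cases remain.

If $b,c>0$, apply Theorem 3.2. If $c<0<b$, use (3.4) without the correction. By (4.18) and (4.19), its mean squared error is $\lesssim n^{-2\alpha}+n^{-2b}$, as required.

In the last case $b\le0<c$, so that $\beta>s$. Construct $\widehat\zeta$ with the given $t$ and with $\theta=t/s$. For a chain in $\mathcal C$, the first two terms in (2.1) are at most $t<r(\kappa)$. The third term must therefore exceed $t$, and hence

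$$n^{\bar\gamma-1-2b_-}\le n^{-2t}.$$

Also $t<s(1-\kappa)$ by (4.2). The bound in Theorem 3.1 is thus $\lesssim n^{-2t}$.

Let $K=\sum_{2^l\le V}K_l$ be the kernel of $\Pi_V$ at $x$. Using batch 1, define

$$\check m_1(x)=\frac1{\widetilde f_1(x)}\Big\{\frac1N\sum_i[K]_i[Y-\widetilde m_{-1}]_i-\widehat\zeta(x)\Big\}.$$

Given batch 0, the average inside the braces has mean $\Pi_V(f_1m_1+\zeta)(x)$, with $m_1$ centered as in (A3). By (A2′d) and (A4), its variance is at most $CV(1+\|g\|^2)/N$. Since $V\le n^{\bar\gamma}$, the expectation of this variance on $\Omega$ is $\lesssim n^{-2t}$.

Because $\beta>s$, the product $f_1m_1$ has bounded $s$-Hölder norm. Hence

$$|\Pi_V(f_1m_1)(x)-f_1(x)m_1(x)|\le CV^{-s}\le Cn^{-t}.$$

Finally, $\widetilde f_1\ge1/B$ and $\|\widetilde f_1-f_1\|_\infty\lesssim\delta\le n^{-\alpha}\le n^{-t}$. These bounds together show that the truncated $\check m_1(x)$ has mean squared error $\lesssim n^{-2t}$. ∎
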